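# Sequences of Discrepancy $C$ and Length $140^C$ for Large $C$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Erdős discrepancy problem asks how long a $\pm1$ sequence can be if its sums along homogeneous arithmetic progressions stay between $-C$ and $C$. The improved Walters sequence and the construction rule of Le Bras, Gomes and Selman both give lengths of order $9^C$. In this paper, we prove unconditionally that length $140^C$ is attainable for all sufficiently large $C$. More precisely, there are sequences of length $N$ and discrepancy at most $(4/9+o(1))\log_9N$. The main tool is a repair rule that makes independent sparse corrections to all homogeneous progressions at once. For every $\varepsilon>0$, it also gives an infinite sequence whose first $N$ terms have discrepancy at most $(1/2+\varepsilon)\log_9N$ for all large $N$. If the Riemann hypothesis holds for $\zeta(s)$ and for the Dirichlet $L$-function of conductor $3$, the constant $4/9$ improves to $1/3$.

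## 1 Introduction

Discrepancy theory measures how evenly a two-coloring can split every member of a family of sets. For the family of homogeneous arithmetic progressions (HAPs), the discrepancy of a sequence $f:\{1,\dots,N\}\to\{\pm1\}$ is
$$\mathrm{disc}(f)=\max_{md\le N}\,|f(d)+f(2d)+\dots+f(md)|.$$
Let $\mathcal E_1(C)$ be the least length at which every sequence has discrepancy greater than $C$. Erdős [3] conjectured that this number is always finite, and Tao [17] proved it. Its growth is not known.

Konev and Lisitsa [10] showed that $\mathcal E_1(2)=1161$ and $\mathcal E_1(3)>130{,}000$. Both [10] and Le Bras, Gomes and Selman [13] found that the longest completely multiplicative sequence (CMS) of discrepancy $3$ has length $127{,}645$. For large $C$, the best construction we know of is the improved Walters sequence of the Polymath5 project [16], a variant of the example of Borwein, Choi and Coons [2]. Its discrepancy is $\log_9N+O(1)$. The periodic rule of [13] achieves the same rate, since it multiplies the length by $9$ at a cost of $1$, or by $81$ at a cost of $2$.

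We raise the base of this exponential bound from $9$ to $9^{9/4}=140.29\ldots$, by proving that
$$\mathcal E_1(C)\ge\big(9^{9/4}-o(1)\big)^C\qquad(C\to\infty).$$
The result is asymptotic, and the sequences are not required to be multiplicative.

Our starting point is an experiment in [13]. The Walters sequence has discrepancy $3$ for only $819$ terms, yet its first $730$ terms extend to a CMS of discrepancy $3$ and length $127{,}645$. We extend a Walters prefix of length $L$ by changing signs at a sparse set of larger primes. On its own, this procedure needs primes in every interval of length about $L$. Even the Riemann hypothesis supplies these only when $L>\sqrt N$, which corresponds to base $81$.

To go further, we correct the intervals that lack primes by changing signs at composite positions. Each such change disturbs several HAPs. General rounding theorems do not control these disturbances, because the hereditary discrepancy of HAPs is $N^{\Theta(1/\log\log N)}$ [15]. The repair rule controls them by treating the integers in layers, according to their small prime factors.

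Section 2 sets up the notation. Section 3 extends the Walters prefix, leaving a sparse error. Section 4 proves the repair rule, and Section 5 derives the bounds.

## 2 Problem Formulation

Let $\chi$ be the non-principal character modulo $3$. The Walters sequence is the CMS given by $w(3^jm)=(-1)^j\chi(m)$ for $3\nmid m$. We write $\mu$ and $\varphi$ for the Möbius and Euler functions.

Throughout, $\varepsilon>0$ is small and fixed, $N$ is a large power of two, and
$$a=\frac\varepsilon4,\qquad T=\frac{\log N}{\sqrt{\log\log N}},\qquad Y=(\log N)^{1/4},\qquad\Lambda=(\log\log N)^{2/3}.$$
Errors of size $O(T)$ will be negligible. These choices give
$$Y\sqrt{\log N}=o(T),\qquad(\log N)/\Lambda=o(T),\qquad e^{O(\Lambda)}Y^{-a}=o(1).\tag{1}$$
Implied constants may depend on $\varepsilon$. Two proofs use a large constant $D$, and their implied constants are independent of $D$ until $D$ has been chosen.

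Intervals have the form $(x,x']$. We work with signed measures on $(0,N]$ and regard a function on the integers as a sum of point masses. We write $|\nu|$ for the variation measure of $\nu$, and put $\|\nu\|=\sup_x|\nu((0,x])|$. Let $f|_d$ be the restriction of $f$ to the multiples of $d$, so that $\mathrm{disc}(f)=\max_d\|f|_d\|$.

The terms of $w$ divisible by exactly $3^j$ have partial sums in $\{0,(-1)^j\}$. Hence, if $Q$ is a power of $3$,
$$\|w-w|_Q\|\le\log_9Q+1.\tag{2}$$
Our goal is to cancel the contribution of $w|_Q$ in every HAP, with $Q$ as small as possible. This depends on the following property of the primes.

**Definition 1.** Let $1/3\le\theta<1/2$, $L=N^{\theta+\varepsilon}$ and $H=N^{\theta+\varepsilon/2}$. A real number $x$ is *exceptional* if $(x,x+H]$ contains fewer than $H/(4\log N)$ primes in one of the classes $\pm1\bmod3$. We call $\theta$ *admissible* if, for every sufficiently small fixed $\varepsilon$ and all $L\le X\le N$, the exceptional $x\in(X,2X]$ have measure $O(XN^{2\theta-1})$.

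## 3 Streamlined Construction

We first find an admissible exponent, using classical methods. Let $\mathcal N(\alpha,U)$ count the nontrivial zeros $\beta+it$ of $\zeta(s)L(s,\chi)$ with $\beta\ge\alpha$ and $|t|\le U$. We use three known results.

- **Density bound** [7, Theorem 10.4]. We have $\mathcal N(\alpha,U)\ll U^{12(1-\alpha)/5}(\log U)^{O(1)}$.
- **Vinogradov–Korobov region** [7, 8]. These zeros satisfy $1-\beta\gg(\log U)^{-3/4}$.
- **Huxley's large values theorem** [6]. Suppose that $|\sum_{n\le M}c_nn^{-s}|\ge V$ at points with $0\le\Re s\le1/3$ and $1$-separated ordinates in $[-U,U]$. Put $G=\sum|c_n|^2$. Then the number of points is $\ll(GMV^{-2}+G^3MUV^{-6})(\log MU)^{O(1)}$.

The next bound is Huxley's. It is usually stated for $\zeta$ alone, so we include the derivation.

**Lemma 1.** *Fix a small $\kappa>0$ and put $A(\alpha)=3/(3\alpha-1)$. Uniformly for $5/6\le\alpha\le1$,*
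$$\mathcal N(\alpha,U)\ll_\kappa U^{(A(\alpha)+\kappa)(1-\alpha)}(\log U)^{O_\kappa(1)}.$$

*Proof.* Let $\mathcal L$ be either $\zeta(s)$ or $L(s,\chi)$. Multiply it by the Dirichlet series of $1/\mathcal L$ truncated at $U^\kappa$. The product $\sum c_nn^{-s}$ has $c_1=1$ and $c_n=0$ for $1<n\le U^\kappa$, and $|c_n|$ is at most the number of divisors of $n$.

Put $A=A(\alpha)$ and $W=U^{A/4+3\kappa}$. Consider a zero $s$ of $\mathcal L$ with $\Re s\ge\alpha$ and $\log^2U\le|\Im s|\le U$. Shift the Mellin integral for $\sum c_nn^{-s}e^{-n/W}$ to the critical line and apply Weyl's bound $\mathcal L(1/2+it)\ll(2+|t|)^{1/6+\kappa/4}$. This gives
$$\sum c_nn^{-s}e^{-n/W}\ll U^{1/6+3\kappa/4}W^{1/2-\alpha}+o(1)=o(1),$$
because $(A/4)(\alpha-1/2)\ge1/6$. Therefore some dyadic block $M<n\le2M$, with $U^\kappa\le M\le W\log^2U$, has a sum of size $\gg1/\log U$.

Let $Z=(W\log^2U)^2$. There is an integer $2\le k\ll_\kappa1$ with $Z^{2/3}\le M^k\le Z$. Apply the large values theorem to the $k$th power of the block, absorbing $n^{-\alpha}$ into the coefficients. Up to powers of $\log U$, we have $G\ll M^{k(1-2\alpha)}$, and the number of zeros is at most $Z^{2-2\alpha}+UZ^{(2/3)(4-6\alpha)}$. The first term dominates, since $U\le Z^{2\alpha-2/3}$. Replacing $\kappa$ by $\kappa/12$ finishes the proof. ∎

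The following argument is the second-moment method of Heath-Brown [5]; see also [4].

**Lemma 2.** *The exponent $4/9$ is admissible. If the Riemann hypothesis holds for $\zeta(s)$ and $L(s,\chi)$, then $1/3$ is admissible.*

*Proof.* Put $U=(X/H)\log^4N$. By the explicit formula, the sum of $\log p$ over either class in $(x,x+H]$ is
$$\frac H2+\sum_{|t|\le U}\pm\frac12\int_x^{x+H}u^{\beta+it-1}\,du+o(H).$$
So at an exceptional $x$, the sum over zeros exceeds $H/8$ in absolute value for one of the classes.

Take $\kappa=\varepsilon/10$ and group the zeros into vertical strips of width $1/\log N$. By Lemma 1, the zeros with $\beta>5/6$ and $U^{A(\beta)}\le X^{1-2\kappa}$ contribute at most
$$H(\log N)^{O(1)}\max_\beta X^{-\kappa(1-\beta)}.$$
This is $o(H)$ by the zero-free region.

There are $O(\log N)$ zeros per unit height. By Cauchy–Schwarz and expanding the square, the contribution of the remaining zeros has mean square $\ll H^2\log^2N\sum X^{2\beta-2}$ over $(X,2X]$. It therefore suffices to bound $\sum X^{2\beta-2}$ by $N^{2\theta-1-\varepsilon/5}$, up to logarithms.

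Let $\theta=4/9$, and suppress logarithmic factors. A strip with $\beta\le5/6$ contributes at most
$$(U^{12/5}X^{-2})^{1-\beta}\le(N^{2/5}H^{-12/5})^{1/6}=N^{-1/9-\varepsilon/5}.$$
For the other remaining zeros, $A=A(\beta)$ lies in $[3/2,2]$, and we have $1-\beta=2/3-1/A$ and $X/U^A<X^{2\kappa}$. Such a strip contributes at most
$$U^\kappa(U^AX^{-2})^{1-\beta}=U^{1+\kappa}X^{-2/3}(X/U^A)^{2/A-2/3}\le N^{1/3+3\kappa}/H=N^{-1/9-\varepsilon/5}.$$
Under the Riemann hypothesis the whole sum is at most $U/X$, which is $1/H$ up to logarithms. This suffices for $\theta=1/3$. ∎

We now extend the Walters prefix. The error $\sigma$ below comes mainly from intervals with too few primes.

**Proposition 1.** *Let $\theta$ be admissible and $L=N^{\theta+\varepsilon}$. There are a CMS $g$ of length $N$ and a real function $\sigma$ such that:*

1. $\|g+\sigma\|\le(\theta+2\varepsilon)\log_9N$;
2. *$|\sigma|(I)\ll T$ on every interval $I$ of length $L$, and $|\sigma|((0,x])\ll xN^{\theta-1}$ for all $x$;*
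3. *$g=w$ on $(0,L]$, and $g\ne w$ at $O(T)$ points of any interval of length $L$.*

*Proof.* **Cells.** Put $\delta(x)=(x/N)^a/L$. Let $x_0$ be the least power of two above $LN^a$, and let $Q$ be the least power of three above $x_0$. For each power of two $X$ with $x_0\le X<N$, cut $(X,2X]$ into *cells* of length $\ell$, the largest power of two with $\ell\delta(2X)\le1$. Then $L/2<\ell<x_0$, and $1/4\le\ell\delta(x)\le1$ on each cell. Cell lengths do not increase from left to right.

A cell is *good* if every subinterval $I'$ of length at least $L/\log N$ contains at least $|I'|/(8\log N)$ primes of each class. Otherwise it is *bad*. By averaging over $x\in I'$, this count holds whenever at most a quarter of $I'$ is exceptional. Hence the number of bad cells in $(X,2X]$ is
$$O(XN^{\theta-1-\varepsilon}\log N).\tag{3}$$

For a measure $\nu$, let $\nu^{(v)}$ be its image under $x\mapsto vx$. For an arithmetic function $c$, put $c*\nu=\sum_vc(v)\nu^{(v)}$. If $\nu$ has density bounded by $\delta$, then $\nu^{(v)}$ has density bounded by $v^{-1-a}\delta$.

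**Construction.** We flip the signs of some primes, processing the cells from left to right. Let $\gamma(p)=-2w(p)$ at flipped primes and $\gamma=0$ elsewhere. All the following measures vanish on $(0,x_0]$. On the current cell $I$, define
$$Z=w|_Q+\sum_{v>D}w(v)\xi^{(v)},\qquad\rho=-\frac{Z(I)}{|I|}\,dx,\qquad\tau=(\mu w)*\rho,\qquad\xi=\gamma-\tau+\tau_{\rm bad},$$
where $\tau_{\rm bad}$ is the restriction of $\tau$ to the bad cells. The measures $Z,\rho,\tau$ on $I$ are determined by earlier cells. We stop if $|Z|(I)>T$.

In a bad cell we flip nothing, so $\xi=0$ there. In a good cell we choose an integer $k$ such that $\gamma(I)=2k$ leaves the cumulative mass of $\xi$ in $[-1,1]$. We cut $I$ into $|k|$ equal parts. In each part we flip a uniformly random prime with $w(p)=-\operatorname{sgn}k$.

**The process need not stop.** While it runs, $\tau$ has density $O(T\delta)$ and $|k|\ll T$. Given the past, a prime $p$ is therefore flipped with probability $O(T\delta(p)\log N)$. For a cell $I$, the interval $I/v$ meets at most two cells, so it contains $O(Tv^{-1-a}+1)$ flipped primes. We use this bound for $v\le Y$.

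For larger $v$, let $S$ be the set of primes $p>x_0$ with $vp\in I$ for some $v>Y$. Each such $p$ determines $v$, and $\delta(p)\le v^{-a}/|I|$. For $v\le\sqrt L$, the Brun–Titchmarsh inequality gives $O(|I|/(v\log N))$ primes in $I/v$. The range $v>\sqrt L$ accounts for at most $2|I|$ primes, since $x_0>N^{1/3}$. Thus
$$\sum_{p\in S}T\delta(p)\log N\ll TY^{-a}.$$
If $n_S$ is the number of flipped primes in $S$, successive conditioning gives $\mathbb Ee^{\Lambda n_S}\le\exp(O(e^\Lambda TY^{-a}))$. By Markov's inequality, a union bound and (1), some outcome has $n_S=o(T)$ for all cells at once. For this outcome,
$$|Z|(I)\le1+O(TD^{-a})+O(Y)+o(T)\le T,$$
once $D$ is a large enough constant. So the process runs to the end.

Let $g$ be the resulting CMS. Counting all $v\ge1$ in the same way shows that each cell contains $O(T)$ multiples of flipped primes. This proves part 3.

**The remaining error.** Since $w*\tau=\rho$,
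$$w|_Q+w*\gamma+w*\tau_{\rm bad}=(Z+\rho)+\sum_{v\le D}w(v)\xi^{(v)}.$$
On each cell, $Z+\rho$ has mass zero and variation at most $2T$. Also $\|\xi\|\ll T$. So the right side has norm $O(T)$.

Write $g=w+w*\gamma+r$. Then $|r(n)|\le4$, and $r$ is supported on integers with two flipped prime factors, counted with multiplicity. Define
$$\sigma(n)=(w*\tau_{\rm bad})((n-1,n])-r(n).$$
Then $\|g+\sigma\|\le\|w-w|_Q\|+O(T)$, and (2) gives part 1.

The measure $w*\tau_{\rm bad}$ has density $O(T/L)$, and $r$ has $O(T)$ nonzero values per cell. This gives the local bound in part 2. Finally, by (3),
$$|\sigma|((0,x])\ll x\int\frac{d|\tau_{\rm bad}|(u)}u+x\Big(\sum_{p\text{ flipped}}\frac1p\Big)^2\ll xTN^{\theta-1-\varepsilon}\log^2N+x\Big(\frac{T\log N}L\Big)^2.$$
This is $O(xN^{\theta-1})$ because $\theta\ge1/3$. ∎

## 4 Repair Rule

In this section, we show that sparse corrections can be prescribed separately on every HAP. The corrections for different differences need not be related in any way.

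**Theorem 1 (Repair rule).** *Fix $\varepsilon>0$ and $M\ge1$, and let $N$ be a sufficiently large power of two. Suppose that $1\le R\le LN^{-\varepsilon}$ and $RL\le N$. Let $g$ be a $\pm1$ sequence of length $N$, and for each $d$ let $\sigma_d$ be a real function on the multiples of $d$. Assume that, for every $d$ and every interval $I$ of length $dL$:*

1. *$|\sigma_d|(I)\le MT$ and $|\sigma_d|((0,N])\le MT\max(1,R/d)$;*
2. *if $d\le L$, then $g\ne w$ on at most $MT$ multiples of $d$ in $I$.*

*Then there is a $\pm1$ sequence $f$ of length $N$ with $\|f|_d-g|_d-\sigma_d\|\ll_{\varepsilon,M}T$ for every $d$.*

We prove a rounding lemma, solve a fractional problem on one layer, and then combine the layers.

### Rounding

Kulkarni, Reis and Rothvoss [12, Theorem 1 and Lemma 11], building on Banaszczyk [1], proved the following. For any vectors $v_i$ of Euclidean norm at most $1$, there are random signs $\epsilon_i$ such that
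$$\mathbb E\exp\Big\langle u,\sum_{i\le t}\epsilon_iv_i\Big\rangle\le e^{40|u|^2}\quad\text{for all }u\text{ and }t.\tag{4}$$
Here we have multiplied their signs by one independent uniform sign, to make the mean zero. We combine (4) with the digit-by-digit rounding of [14].

**Lemma 3.** *Let $\Omega\subseteq\{1,\dots,N\}$ and $\pi:\Omega\to[0,1]$. Let $\Psi$ be a family of functions $\Omega\to\{0,\pm1\}$, at most $B$ of which are nonzero at any point. There are a constant $c=c(B)$ and a random set $F\subseteq\Omega$ such that, for all $\psi\in\Psi$ and $S\subseteq\Omega$,*
$$\Pr\big(\|\psi(1_F-\pi)\|>c\sqrt{\log N}\big)\le N^{-4},\qquad\mathbb Ee^{\Lambda|F\cap S|}\le\exp\big(e^{c\Lambda}\pi(S)\big).$$

*Proof.* Write $N=2^k$, and round $\pi$ down to a function $\pi_k$ with values in $2^{-k}\mathbb Z$. This changes each sum by at most $1$.

Given $\pi_i$, list in increasing order the $n$ for which $2^i\pi_i(n)$ is odd. Attach to $n$ the vector consisting of $(\psi(n))_{\psi\in\Psi}$ followed by the $n$th standard basis vector. After scaling, (4) gives signs $\epsilon_n$ for these vectors, with $b=40(B+1)$ in place of $40$. Add $2^{-i}\epsilon_n$ to $\pi_i(n)$ to obtain $\pi_{i-1}$. At the end, $\pi_0$ is the indicator of a set $F$.

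Each prefix sum of $\psi(\pi_0-\pi_k)$ has moment generating function at most $e^{bu^2}$, since $\sum4^{-i}<1$. This gives the first claim.

For the second, put $m_i=2^i\pi_i(S)$. Then $m_{i-1}=(m_i+\Delta)/2$, where $|\Delta|\le m_i$ and $\mathbb E(e^{u\Delta}\mid\pi_i)\le e^{bu^2m_i}$. Hence $\mathbb E(e^{zm_{i-1}}\mid\pi_i)\le e^{z'm_i}$, where
$$z'=\begin{cases}z-1/(4b),&z>1/b,\\(z/2)(1+bz/2),&0\le z\le1/b.\end{cases}$$
In the first case we use the moment bound at $u=1/(2b)$, and $\Delta\le m_i$ for the rest of the exponent.

Iterate this map from $z_0=\Lambda$. The first case occurs at most $4b\Lambda$ times. Afterwards $z_i$ shrinks by a factor of at most $3/4$ per step, so the factors $1+bz_i/2$ have product at most $e^2$. Therefore $2^kz_k\le e^22^{4b\Lambda}\Lambda\le e^{c\Lambda}$, as required. ∎

### A single layer

Assume from now on the hypotheses of Theorem 1. Let $K$ be a large constant, chosen below in terms of $\varepsilon$, and put $y=N^{1/K}$. An integer is *smooth* if all its prime factors are at most $y$, and *rough* if they all exceed $y$. Let $s(n)$ be the smooth part of $n$. *Layer $s$* is the set of $n\le N$ with $s(n)=s$.

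A rough $n\le N$ has at most $2^K$ divisors and satisfies $\varphi(n)\ge n/2$. By Mertens' theorem, the reciprocals of these integers sum to at most $2K$.

Put $V=\prod_{p\le y}(1-1/p)$ and $\eta=(aK)^{-aK/2}$. By the fundamental lemma of the sieve [11, Theorem 18.11], an interval of length $z$ contains
$$\tfrac12Vz\,(1+O(\eta))+O(N^a)\tag{5}$$
rough integers in each class $\pm1\bmod3$. The implied constants here are absolute.

Set $L_0=LN^{-a}$, $R_0=RN^a$ and $d^*=d\,s(d)^a$. Then $L_0\ge N^{3a}$ and $R_0\le L$. Call $d$ *active* if $d^*\le R_0$. Divisors of active numbers are active.

For active $d$, cut $(0,N]$ into equal *$d$-cells*, whose length is the largest power of two not exceeding $L_0d^*$. This length is at most $\min(dL,N)$. Let $P_d\nu$ be the measure that is uniform on each $d$-cell and gives it the same mass as $\nu$. Define
$$[\nu]_d=\max\Big(\max_{d\text{-cells }I}|\nu|(I),\ \frac{d^*}{R_0}|\nu|((0,N])\Big).$$
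The partitions are nested. So if $dv$ is active and $\nu=P_{dv}\nu$, then
$$\nu=P_d\nu\quad\text{and}\quad[\nu]_d\le2[\nu]_{dv}/v^*.\tag{6}$$

Flipping $n$ with probability $\pi(n)$ changes $g(n)$ by $-2g(n)\pi(n)$ on average. The next lemma finds suitable probabilities.

**Lemma 4.** *Let $s$ be smooth and active. For each rough $e$ with $se$ active, let $t_e=P_{se}t_e$ be a measure with $[t_e]_{se}\le1$. There is a function $\pi\ge0$ on layer $s$ such that:*

1. *$P_{se}\big((-2g\pi)|_{se}\big)=t_e$ for each such $e$;*
2. *$\pi(n)\ll1/(VL_0s^a)$ for all $n$;*
3. *$\sum_{e\mid n}\pi(n)\ll(R_0/e+1)/s^*$ for every rough $e\le N$.*

*Proof.* Put $E=R_0/s^*$, and let $j,k,q$ range over the rough integers up to $E$. For a family of measures, write $[t]=\max_k[t_k]_{sk}$. Following the diagonalization in Selberg's sieve, define
$$\omega_q=\frac1{\varphi(q)}P_{sq}\sum_{j\mid q}\mu(q/j)\,j\,t_j,\qquad\lambda_k=\sum_{q:\,k\mid q}\mu(q/k)\,\omega_q.$$
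Then $\lambda_k=P_{sk}\lambda_k$ and $\sum_{k:\,q\mid k}\lambda_k=\omega_q$. Since $(k,e)=\sum_{q\mid(k,e)}\varphi(q)$, for rough $e\le E$ we get
$$P_{se}\sum_k\frac{(k,e)}e\lambda_k=\frac1eP_{se}\sum_{q\mid e}\varphi(q)\omega_q=t_e.\tag{7}$$
Each $jt_j$ has density at most $2/(L_0s^*)$ in absolute value, and total variation at most $E$. So $k\lambda_k$ obeys these bounds multiplied by $2^{K+2}K$. Hence $[\lambda]\le2^{K+3}K$.

For every $k$ and every $sk$-cell $J$, divide the mass $\lambda_k(J)$ equally among those $n\in J$ for which $n/(sk)$ is a rough integer and $g(n)=-\operatorname{sgn}\lambda_k(J)$. Let $h$ be the sum of all these contributions.

For rough $m$ we have $w(skm)=w(sk)\chi(m)$. By (5) and hypothesis 2, the number of points used for $(k,J)$ is therefore $(1+O(\eta))V|J|/(2sk)$. For any rough $e$ and any interval $I$, the fraction of these points that lie in $I$ and are divisible by $e$ is
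$$\frac{|I\cap J|}{|J|}\,\frac{(k,e)}e\,(1+O(\eta))+O(\kappa),\qquad\kappa=\frac{N^a}{VL_0}.\tag{8}$$
The assumption $R\le LN^{-\varepsilon}$ gives $\kappa R_0\le N^{-a}/V=o(1)$.

Consider the residuals $t'_e=t_e-P_{se}(h|_{se})$. By (7) and (8), each $se$-cell $I$ satisfies
$$|t'_e|(I)\ll\eta\sum_k\frac{(k,e)}e|\lambda_k|(I)+\kappa\sum_k\sum_{J\cap I\ne\emptyset}|\lambda_k|(J),$$
with an absolute constant.

For a single $I$, we use that $|\lambda_k|(I)\le2e[\lambda]/k$ and that $I$ meets at most $1+2e/k$ cells $J$. For the sum over all $I$, we use that $\lambda_k$ has total variation at most $E[\lambda]/k$ and that each $J$ meets at most $1+2k/e$ cells $I$. Together these give, again with absolute constants,
$$[t']\ll[\lambda]\max_{e\le E}\Big(\eta\sum_k\frac{(k,e)}k+\kappa\sum_k\Big(1+\frac ek\Big)\Big)\ll K^24^K\eta+K^22^K\kappa R_0.$$
Since $\eta$ decays faster than exponentially in $K$, we can fix $K$ so that $[t']\le1/2$ for all large $N$.

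Repeat the construction on the residuals, and sum the resulting geometrically convergent series. Every contribution at $n$ has sign $-g(n)$, so the sum has the form $-2g\pi$ with $\pi\ge0$. This proves part 1.

In each round, a point receives mass from at most $2^K$ pairs $(k,J)$, which gives part 2. By (8), the sum in part 3 is
$$\ll\sum_k\frac Ek\Big(\frac{(k,e)}e+\kappa\Big)\ll\frac Ee+E\kappa\ll\frac{R_0/e+1}{s^*}.\qquad∎$$

### Combining the layers

*Proof of Theorem 1.* In this proof $v$ ranges over smooth integers, and constants may also depend on $M$. We choose a set $F$ of flipped positions and put $h=-2g1_F$ and $f=g+h$. Let $h_d$ be the restriction of $h$ to the multiples of $d$ in layer $s(d)$. Then $h|_d=\sum_vh_{dv}$.

**Construction.** We process the layers with $s$ active, in decreasing order of $s$. The other layers receive no flips. For active $d$, define
$$Z_d=\sigma_d-\sum_{v>D}\xi_{dv},\qquad\rho_d=P_dZ_d,\qquad\tau_d=\sum_v\mu(v)\rho_{dv}.$$
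For inactive $d$, put $\rho_d=\tau_d=0$. For all $d$, put $\xi_d=h_d-\tau_d$. The measures $Z_d,\rho_d,\tau_d$ depend only on layers processed before $s(d)$. Möbius inversion gives $\sum_v\tau_{dv}=\rho_d$.

On reaching layer $s$, we stop if $[Z_d]_d>(M+1)T$ for some active $d$ in that layer. Otherwise, (6) and the convergence of $\sum1/v^*=\sum v^{-1-a}$ show that $\tau_d=P_d\tau_d$ and $[\tau_d]_d\ll T$ for these $d$.

Apply Lemma 4, scaled by $O(T)$, to the targets $\tau_{se}$. By part 2 of the lemma, $\pi\le1$. Choose $F$ on this layer by Lemma 3, using the functions $1_{e\mid n}$ and $g(n)1_{e\mid n}$ for all rough $e$. Here $B=2^{K+1}$. On layers that are never rounded, set $\pi=0$.

**The process need not stop.** We consider two kinds of triples $(d,I,m)$:

- $d\le N$ is arbitrary, $I=(0,N]$ and $m=\max(1,R_0/d^*)$;
- $d$ is active, $I$ is a $d$-cell and $m=1$.

For such a triple, let $S_u=\{n\in I:d\mid n,\ s(n/d)>u\}$. We claim that
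$$\pi(S_u)\ll Tmu^{-a}\qquad(1\le u\le Y).\tag{9}$$
For the first kind, sum part 3 of Lemma 4 over the layers $s(d)v$ with $v>u$.

For the second kind, $n/d$ runs over an interval of length $z\asymp L_0s(d)^a$. A point with $s(n/d)=v$ has $\pi(n)\ll T/(Vzv^a)$. For $v\le N^a$, there are $O(Vz/v)$ such points by (5). The points with $v>N^a$ contribute $O(TN^{-a^2}/V)$ in total. This proves (9).

Apply Lemma 3 to each layer, conditionally on the earlier ones. It shows that
$$\mathbb E\exp\big(\Lambda|F\cap S_Y|-e^{c\Lambda}\pi(S_Y)\big)\le1.$$
There are $O(N^2)$ triples. So by (1), (9) and a union bound, some outcome has $|F\cap S_Y|=o(Tm)$ for all triples, and has every rounding error of Lemma 3 at most $c\sqrt{\log N}$. Fix this outcome. Using the rounding bound on the layers $s(d)v$ with $D<v\le Y$, we obtain
$$|F\cap S_D|\le\pi(S_D)+O(Y\sqrt{\log N})+o(Tm)\ll TmD^{-a}.\tag{10}$$

Since $R/d\le R_0/d^*$, hypothesis 1 gives $[\sigma_d]_d\le MT$ for active $d$. Now (6) and (10) imply $[Z_d]_d\le MT+O(TD^{-a})$ in every layer that is reached. For a large enough constant $D$, the process therefore never stops.

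**The final error.** We have $\|\xi_d\|\ll T$ for all $d$. Indeed, $h_d$ is within $O(\sqrt{\log N})$ in norm of the restriction of $-2g\pi$ to the same points. For active $d$, that restriction has the same mass as $\tau_d$ on each $d$-cell, and both have variation $O(T)$ there, by (5) and Lemma 4. For inactive $d$, its total variation is $O(T)$ by part 3 of the lemma.

For active $d$, the definitions give
$$h|_d-\sigma_d=\sum_{v\le D}\xi_{dv}+(P_dZ_d-Z_d),$$
which has norm $O(T)$. For inactive $d$, we have $R/d<1$, so $\|\sigma_d\|\le MT$. In this case (10), with $I=(0,N]$, gives
$$\|h|_d\|\le\sum_{v\le D}\|\xi_{dv}\|+2|F\cap S_D|\ll T.\qquad∎$$

The condition $R\le LN^{-\varepsilon}$ is nearly sharp. Let $z\to\infty$ slowly, put $U=zL$ and $R=2z^2L$, and suppose that $6U^2\le N$. Prescribe $\sigma_d(dm)=T/L$ for $U<d\le2U<m\le3U$, and zero elsewhere. These corrections satisfy hypothesis 1. If they could be realized, the sum of $(f-g)(dm)$ over this rectangle would be $U(zT+O(T))$, using the HAPs of difference $d$. Using those of difference $m$, it would be $O(UT)$, a contradiction.

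## 5 Results

We now combine the two constructions.

**Theorem 2.** *As $N\to\infty$, there are $\pm1$ sequences of length $N$ and discrepancy at most $(4/9+o(1))\log_9N$. In particular, $\mathcal E_1(C)>140^C$ for all sufficiently large $C$. If the Riemann hypothesis holds for $\zeta(s)$ and $L(s,\chi)$, then $4/9$ can be replaced by $1/3$.*

*Proof.* By truncation, we may assume that $N$ is a power of two. Let $\theta$ be the exponent given by Lemma 2, and take $g$, $\sigma$ and $L=N^{\theta+\varepsilon}$ from Proposition 1. Put $R=N^\theta$ and $\sigma_d(dm)=g(d)\sigma(m)$.

Part 2 of the proposition gives hypothesis 1 of Theorem 1. Part 3 gives hypothesis 2, because $g(d)=w(d)$ for $d\le L$. Since $g$ is completely multiplicative, $\|g|_d+\sigma_d\|\le\|g+\sigma\|$ for all $d$. The repaired sequence therefore satisfies
$$\mathrm{disc}(f)\le(\theta+2\varepsilon)\log_9N+O(T).$$
As $\varepsilon$ can be arbitrarily small and $9^{9/4}>140$, the theorem follows. ∎

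The repair rule alone, with no information on primes in short intervals, already improves the Walters sequence as an infinite sequence.

**Theorem 3.** *For every $\varepsilon>0$, there is an infinite $\pm1$ sequence whose first $N$ terms have discrepancy at most $(1/2+\varepsilon)\log_9N$ for all sufficiently large $N$.*

*Proof.* Let $N_i=2^{\lfloor(1+\varepsilon)^i\rfloor}$, and let $L_i$ be the least power of three above $N_i^{1/2+\varepsilon}$. Put
$$W_i(x)=\sum_{m\le x,\ L_i\nmid m}w(m),\qquad\Delta_i(d)=(W_i-W_{i-1})(N_{i-1}/d).$$
For large $i$, we have $|\Delta_i(d)|\le\log_3(L_i/L_{i-1})\le\varepsilon\log N_i$. Moreover, $\Delta_i(d)=0$ unless $N_{i-1}/d\ge L_{i-1}$. In that case, $(N_{i-1},N_i]$ contains more than $L_i\log N_i$ multiples of $d$.

Define $\sigma_d$ on the multiples of $d$ in $(N_{i-1},N_i]$ by spreading the mass $w(d)\Delta_i(d)$ evenly over them, and adding $-w(n)$ at each multiple $n$ of $dL_i$. Its variation over any $L_i$ consecutive multiples of $d$ is at most $2$. So Theorem 1 applies with $N=N_i$, $L=L_i$, $R=N_i/L_i$ and $g=w$.

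For all large $i$, use the resulting sequence on $(N_{i-1},N_i]$. Use $w$ on the remaining initial segment. For $N_{i-1}<x\le N_i$, the sum over the multiples of $d$ in $(N_{i-1},x]$ is then
$$w(d)\big(W_i(x/d)-W_{i-1}(N_{i-1}/d)-\vartheta\Delta_i(d)\big)+o(\log N_i),$$
uniformly in $d$ and $x$. Here $0\le\vartheta\le1$, and $\vartheta=0$ at $x=N_i$.

These expressions telescope. The errors add up to $o(\log N_i)$, because $\log N_i$ grows geometrically. By (2), the full sum up to $x$ is at most
$$\log_9L_i+\varepsilon\log N_i+o(\log N_i)=(1/2+O(\varepsilon))\log_9x$$
in absolute value, with an absolute implied constant. Rescaling $\varepsilon$ completes the proof. ∎

Table 1 compares the rates.

| Construction | Discrepancy bound, in units of $\log_9N$ | Length factor per unit of discrepancy |
|---|---|---|
| Walters sequence [16], periodic rule [13] | $1$ | $9$ |
| Repair rule alone (infinite sequences) | $1/2$ | $81$ |
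| Prime flips and repair rule | $4/9$ | $140.29\ldots$ |
| The same, under the Riemann hypothesis for $\zeta$ and $L(s,\chi)$ | $1/3$ | $729$ |

**Table 1.** Asymptotic rates. The last three rows hold up to an arbitrarily small loss.

## 6 Conclusions

We have improved the lower bound on $\mathcal E_1(C)$ from order $9^C$ to $140^C$ for large $C$. The construction does not need primes in every short interval. Roughly speaking, it only needs the intervals of length $L$ with too few primes to number fewer than $L$. Any smaller admissible exponent $\theta$ would give the base $9^{1/\theta}$.

Our bounds remain logarithmic in $N$, so they do not decide whether $\mathcal E_1(C)$ grows faster than every exponential. The example at the end of Section 4 shows that a repair rule for substantially denser errors would have to respect linear relations between HAPs.
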